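# Worst-Case Optimal Spectrum Access Tiers and Monitoring under Linear Congestion

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Citizens Broadband Radio Service (CBRS), competition depends on how much of the band is licensed, how license holders use the unlicensed part, and what each firm learns about spectrum availability. We optimize these choices jointly for $n$ price-setting firms with linear congestion. The regulator fixes a plan without knowing how much users value each firm, and the plan cannot react to prices or traffic. Among all plans that always admit a pure price equilibrium, the following one maximizes the worst-case fraction of optimal welfare. Every firm gets the best information and an equal license, and splits its traffic between the licensed and unlicensed tiers in proportion to their total widths. This holds for every $n\ge2$ with homogeneous users, and for every $n\ge3$ with concave demand. We determine the optimal licensed share and the welfare guarantee exactly. They are asymptotic to $1/(2\sqrt n)$ and $1/\sqrt n$, whereas exclusive licensing guarantees at most $1/n$ and a commons with common information guarantees nothing. Dropping the requirement that an equilibrium exist cannot raise the guarantee above $2/\sqrt n$.

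## I. Introduction

CBRS lets commercial firms use the 3.5 GHz band while incumbents are absent. Part of the band is licensed at the Priority Access (PA) tier, and the rest is shared at the General Authorized Access (GAA) tier. A *spectrum access firm* (SA) learns when it may transmit from an *Environmental Sensing Capability operator* (ESC).

Ghosh and Berry [1] showed that both the tiers and the ESCs shape competition. They solved a duopoly in which one SA holds a license and sends a fraction $\alpha$ of its traffic to the unlicensed band. Their numerical results suggest that neither $\alpha$ nor the licensed share should be extreme. This leaves the regulator's problem open. With many firms, what should these parameters be? Should ESCs of different qualities coexist? Could a different architecture, such as overlapping licenses or a separate signal for each firm, do better than tiered access?

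We answer these questions for a regulator who does not know which firms users will value. This is the natural setting for tiered access, since one rule must serve many locations for many years. Exclusive licenses may leave spectrum with firms that have no use for it. A commons lets any firm use the whole band, but price competition among similar firms then congests it until no surplus remains.

Our model belongs to the literature on price competition with congestible resources [2], [3], [4]. Nguyen et al. [5] show that adding unlicensed spectrum can reduce welfare. Wang and Berry [6] introduce the traffic split $\alpha$. For given bandwidths, they show that a suitable $\alpha$ improves on exclusive use and that a monopolist prefers the proportional split. Berry et al. [7] compare licensed and open access under quantity competition, and Ghosh and Berry [8] study entry and investment. Saha and Abouzeid [9] optimize the number of licensed channels numerically, without price competition. Each of these works takes the architecture as given. To our knowledge, no earlier result proves an architecture optimal in this setting.

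We follow the protocol design approach of [10], [11], which requires a pure equilibrium in every instance and then optimizes worst-case efficiency. Existence of price equilibria for affine demand with substitutes is known [12], [13]. We need a converse, similar in spirit to the result of [14] for indivisible goods.

We first reduce any plan to one matrix (Section III). When this matrix is nonsingular, we characterize the plans that have a pure equilibrium in every market with abundant homogeneous users (Theorem 1). For these plans and markets we give an exact formula for worst-case efficiency (Theorem 2).

We then optimize over plans (Section IV). Our main result, Theorem 3, shows that equal licenses together with one common band are exactly optimal among plans that always have a pure equilibrium. Within the architecture of [1], every optimal plan gives all SAs the best ESC. For the duopoly studied there, the optimum licenses about $23.8\%$ of the band and sets $\alpha\approx0.524$. We also bound plans without guaranteed equilibria (Theorem 4), and solve the design problem for $n\ge3$ quantity-setting firms with abundant homogeneous users (Theorem 5). All proofs are in the appendices.

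## II. System Model

We use the congestion model of [1], with $n\ge2$ SAs whose services may differ in value.

### A. SAs

SA $i$ sets a price $p_i\ge0$, attracts a mass $\lambda_i$ of users, and earns $p_i\lambda_i$. Users value its service at $v_i\ge0$, and $v_{\max}=\max_i v_i>0$. The SAs know these values and the regulator does not. ESC fees are treated as sunk transfers.

### B. ESCs and Access Plans

A random state $\omega$, drawn from a finite set, records all sensor readings and scheduling randomness. Nobody may transmit unless the best available monitoring clears the band. We condition on that event, which only rescales money, and normalize the bandwidth to $1$.

A *plan* divides the band into finitely many channels of widths $W_b>0$, with $\sum_bW_b=1$. It specifies the probability $a_{ib}(\omega)$ that a user of SA $i$ is served on channel $b$ in state $\omega$, where $\sum_ba_{ib}(\omega)\le1$. The *availability* of SA $i$ is $q_i=E\sum_ba_{ib}$. We assume $q_i>0$, since otherwise welfare is zero when only SA $i$ is valued. Plans may have arbitrary overlaps and arbitrarily correlated, channel-specific signals.

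The $n$-firm version of [1] is a *tiered plan*. SA $i$ holds a license of width $\ell_i\ge0$, and the remaining width $1-L$, where $L=\sum_i\ell_i$, is unlicensed. The ESC of SA $i$ clears the band on an event of probability $q_i$, and these events are nested. When cleared, SA $i$ serves a user on the unlicensed band with probability $\alpha_i$ and on its license otherwise. Bands of zero width are not used.

**Definition 1.** The *balanced plan* with licensed share $L$ is the tiered plan with $\ell_i=L/n$, $\alpha_i=1-L$ and $q_i=1$ for all $i$.

### C. User's Subscription Model

There is a mass $\Lambda\in(0,\infty]$ of non-atomic users. A subscriber of SA $i$ obtains

$$U_i=E\sum_b a_{ib}\Big(v_i-\frac{\sum_j a_{jb}\lambda_j}{W_b}\Big)-p_i .$$

The user of rank $Q$ has an outside option $h(Q)$, where $h$ is convex and nondecreasing on $[0,\infty)$ with $h(0)=0$. We call this *concave demand*. The *homogeneous users* of [1] correspond to $h\equiv0$.

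Let $Q=\sum_i\lambda_i\le\Lambda$. In a *Wardrop equilibrium* there is a level $u\ge h(Q)$, with equality if $Q<\Lambda$, such that $U_i\le u$ for all $i$ and $U_i=u$ whenever $\lambda_i>0$.

A *market* is a triple $(v,\Lambda,h)$. It is *large* if $\Lambda=\infty$ and $h\equiv0$. For a fixed plan and fixed $v$, demand is bounded, so every sufficiently large finite $\Lambda$ gives the same game.

### D. Multi-Stage Market Equilibrium

The game has three stages:

1. The regulator selects a plan, knowing only $n$.
2. The SAs observe the market and set prices simultaneously.
3. The users reach a Wardrop equilibrium.

An *equilibrium* always means a pure Nash equilibrium in prices. If the third stage has several solutions, any selection may be used.

Social welfare $SW$ is revenue plus user surplus. We write $OPT$ for the largest welfare over all plans and assignments of users in the given market.

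**Definition 2.** A plan is *stable* if it has an equilibrium in every large market. Its *guarantee* $\rho$ is the infimum of $SW/OPT$ over all large markets and all their equilibria.

An upper bound on $\rho$ also bounds the worst case over all markets. Our positive result, Theorem 3(a), is not restricted to large markets.

## III. Competition under a Given Plan

### A. Third Stage Equilibrium

Let $x_i=q_i\lambda_i$ be the traffic of SA $i$. From now on we quote prices per unit of availability, replacing $p_i/q_i$ by $p_i$, so that revenue is $p_ix_i$. Define the *overlap matrix*

$$M_{ij}=\frac1{q_iq_j}\,E\sum_b\frac{a_{ib}a_{jb}}{W_b}.$$

It is symmetric and entrywise nonnegative. By Jensen's inequality, for all $x\in\mathbb R^n$,

$$x^TMx=E\sum_bW_b\Big(\sum_i\frac{a_{ib}x_i}{q_iW_b}\Big)^2\ \ge\ \Big(\sum_ix_i\Big)^2. \tag{1}$$

The balanced plan has $M=nL\,I+(1-L)\mathbf 1\mathbf 1^T$, where $\mathbf 1$ is the all-ones vector.

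Put $y=v-Mx$ and $H(Q)=\int_0^Qh$. Then $U_i=q_i(y_i-p_i)$, and the Wardrop equilibria are the maximizers of

$$(v-p)^Tx-\tfrac12x^TMx-H(Q)\quad\text{over } x\ge0,\ Q\le\Lambda. \tag{2}$$

The maximizer is unique if $M$ is nonsingular. Welfare is $SW=v^Tx-x^TMx-H(Q)$. By (1) and $\sum_ix_i\le Q$, it is maximized by giving the whole band to the most valued SA:

$$OPT=\max_{0\le X\le\Lambda}\ \big(v_{\max}X-X^2-H(X)\big).$$

In a large market the Wardrop conditions become $x\ge0$, $y\le p$ and $x_i(p_i-y_i)=0$. There $SW=p^Tx$ and $OPT=v_{\max}^2/4$.

### B. Second Stage Equilibrium

For nonsingular $M$, let $K=M^{-1}$, $s_i=1/K_{ii}$ and $\Sigma=\mathrm{diag}(s_i)$. The number $s_i$ measures the market power of SA $i$. It is small when the other SAs can nearly reproduce its use of the spectrum.

**Theorem 1.** *If $M$ is singular, then $\rho=0$. If $M$ is nonsingular, the plan is stable if and only if $K_{ij}\le0$ for all $i\ne j$.*

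The singular case includes the price war between two GAA firms with the same ESC [1]. The sign condition says that services are gross substitutes.

This condition can fail with three SAs. Let SAs 1 and 2 use disjoint halves of the band, and let SA 3 use half of each of these halves. Then $K_{12}=1/4$. A price cut by SA 1 takes users from SA 3, which relieves the congestion of SA 2. Tiered plans never have this problem.

**Corollary 1.** *Every tiered plan with nonsingular $M$ is stable.*

**Theorem 2.** *A stable plan with nonsingular $M$ has*

$$\rho=\frac4{\max_iF_i},\qquad F_i=\frac{(M_{ii}+s_i)^2}{s_i}+\sum_{j\ne i}\frac{M_{ij}^2}{s_j}. \tag{3}$$

The two parts of $F_i$ express the regulator's trade-off. The first is at least $4M_{ii}$, and is large when SA $i$ is confined to little spectrum. The second is large when SA $i$ shares spectrum with rivals that have little market power.

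For example, exclusive licensing makes $M$ diagonal. Then $F_i=4M_{ii}$, and (1) gives $\sum_i1/M_{ii}\le1$, so $\rho\le1/n$.

## IV. First Stage Decision

For $0<\xi\le1$, define

$$\Phi_n(\xi)=\frac{(1+\xi)^2}{\xi}+(n-1)\,\xi\Big(1+\frac{n-1}{n-\xi}\Big)^2 .$$

This function is strictly convex, diverges at $0$, and has positive derivative at $1$. Let $\xi_n\in(0,1)$ be its minimizer, and set

$$\rho_n=\frac4{\Phi_n(\xi_n)},\qquad L_n=\frac{(n-1)\xi_n}{n-\xi_n}.$$

**Theorem 3.** *Let $n\ge2$.*

*(a) The balanced plan with licensed share $L_n$ has an equilibrium in every market. If $n\ge3$ or users are homogeneous, every equilibrium satisfies $SW\ge\rho_n\,OPT$. In the remaining case, every equilibrium satisfies $SW\ge\frac23OPT$.*

*(b) Every stable plan has $\rho\le\rho_n$. Equality holds only if its overlap matrix is that of the plan in (a).*

*(c) As $n\to\infty$, $1/\rho_n=\sqrt n+\frac12+O(n^{-1/2})$ and $L_n\sim1/(2\sqrt n)$.*

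Thus no stable arrangement of channels and signals improves on a PA tier combined with a GAA tier. Since $0<L_n<1$, the optimal balanced plan uses both tiers. Among tiered plans, the optimal parameters are determined as follows.

**Corollary 2.** *Every tiered plan has $\rho\le\rho_n$, and equality requires $q_i=1$ for all $i$. For $n\ge3$, the plan of Theorem 3(a) is the only optimal tiered plan. For $n=2$ with only SA 1 licensed, $\rho_2$ is attained exactly when*

$$q_1=q_2=1,\qquad L=\xi_2/2\approx0.238,\qquad \alpha_1=1-\xi_2\approx0.524.$$

An inferior ESC can soften competition, as [1] observed. Corollary 2 shows that, in the worst case, licenses achieve this at a strictly lower cost in welfare.

If licenses are unavailable, *independent* monitoring errors are a good replacement in large markets. Suppose that the whole band is unlicensed and each SA is cleared independently with probability $1/(1+d)$. Then $M=dI+\mathbf 1\mathbf 1^T$, and for $d=\sqrt n/2$ formula (3) gives $\rho\sim1/\sqrt n$.

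Next we drop stability, and do not penalize a plan for markets in which it has no equilibrium.

**Theorem 4.** *Every plan, stable or not, has $\rho\le2/\sqrt n$.*

The proof exhibits a pure equilibrium, so the bound persists if mixed equilibria are also admitted. We do not know whether an unstable plan can exceed $\rho_n$.

Finally, suppose that the SAs compete in quantities, as in [7]. In a large market SA $i$ then chooses $x_i\ge0$ and earns $x_iy_i$.

**Theorem 5.** *Under quantity competition, every plan has a unique equilibrium in every large market. Let $n\ge3$ and $t=\sqrt{4n-3}$. The best guarantee over all plans is $(1+t)/(2n)$. It is attained by the balanced plan with $L=(n-t)/((n-1)t)$.*

The same architecture is therefore optimal under both forms of competition, with the same asymptotic licensed share.

## V. Numerical Evaluation

The table evaluates the formulas for price competition. It includes the balanced plan with $L=7/15$, the share of the CBRS band that can be licensed.

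| Number of SAs | 2 | 3 | 5 | 10 | 100 |
|---|---|---|---|---|---|
| Optimal licensed share $L_n$ | 0.312 | 0.269 | 0.216 | 0.156 | 0.050 |
| Optimal guarantee $\rho_n$ | 0.680 | 0.543 | 0.415 | 0.293 | 0.096 |
| Guarantee with $L=7/15$ | 0.654 | 0.494 | 0.335 | 0.187 | 0.021 |
| Guarantee with $L=1$ | 0.500 | 0.333 | 0.200 | 0.100 | 0.010 |

The share $7/15$ is close to optimal for two SAs. Its relative loss grows with the number of competitors.

## VI. Conclusion

With linear congestion and unknown valuations, equal licenses and one common band form a worst-case optimal stable plan. The result concerns fixed access and information rules. It does not cover congestion tolls, auctions held after values are known, entry decisions, rules that adapt to traffic, or guarantees that hold on average over a public lottery among plans. These instruments, and nonlinear congestion, are natural next steps.

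## Appendix A: Preliminaries

We write $\mathbf 1_i$ for the $i$th unit vector and call SA $i$ *active* if $x_i>0$. A *Stieltjes matrix* is a symmetric positive definite matrix with nonpositive off-diagonal entries. Its inverse is entrywise nonnegative [15]. Consequently,

$$N^{-1}\text{ is Stieltjes}\ \Longrightarrow\ (N+I)^{-1}=I-(I+N^{-1})^{-1}\text{ is Stieltjes}. \tag{4}$$

In the next three lemmas $M$ is nonsingular.

**Lemma 1.** *Traffic is continuous in $p$. Each $x_i$ is nonincreasing in $p_i$, with Lipschitz constant $1/s_i$. In an equilibrium, $p_i\ge s_ix_i$. In an equilibrium of a large market, active SAs also have $p_i\le M_{ii}x_i$, and inactive SAs have $y_i\le0$.*

*Proof.* Let $\Delta$ be the change in traffic when $p$ changes to $p'$. Adding the optimality inequalities for (2) and using convexity of $H$ gives

$$\Delta^TM\Delta\le-(p'-p)^T\Delta.$$

By Cauchy–Schwarz, $s_i\Delta_i^2\le\Delta^TM\Delta$. These two inequalities give continuity, monotonicity and the Lipschitz bound. A price rise by $\delta$ earns at least $(p_i+\delta)(x_i-\delta/s_i)$, so equilibrium requires $p_i\ge s_ix_i$.

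Now let the market be large. If an active SA cuts its price by $\delta$, it stays active, so $(M\Delta)_i=\delta$. Then $\delta^2\le M_{ii}\Delta^TM\Delta\le M_{ii}\delta\Delta_i$. Thus $\Delta_i\ge\delta/M_{ii}$, and equilibrium requires $p_i\le M_{ii}x_i$.

If an inactive SA has $y_i>0$, let it charge a price in $(0,y_i)$. Were it to remain inactive, the new traffic vector would also be a Wardrop equilibrium at the old prices, and so would equal $x$. This violates $y_i\le p_i'$. Hence the deviation is profitable. ∎

**Lemma 2.** *If each $x_i$ is concave in $p_i$ on the interval where it is positive, an equilibrium exists.*

*Proof.* Revenue is concave on that interval and zero beyond it, so it is quasi-concave. Prices above $v_i$ earn nothing, so we may restrict $p_i$ to $[0,v_i]$. A game with compact interval strategy sets and continuous payoffs, each quasi-concave in the player's own strategy, has a pure equilibrium [16]. ∎

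**Lemma 3.** *Let $x\ge0$, $p=\Sigma x$ and $v=(M+\Sigma)x$. If $x-p_jK\mathbf 1_j\ge0$ for every $j$, then $p$ is an equilibrium of the large market with values $v$, and $SW=x^T\Sigma x$.*

*Proof.* Since $y=p$, the traffic is $x$. If SA $j$ raises its price by $\delta\le p_j$, the new traffic is $x-\delta K\mathbf 1_j\ge0$. Its revenue is then $p_jx_j-\delta^2/s_j$. At $\delta=p_j$ it has no users, so larger rises earn nothing. By Lemma 1, a cut by $\delta$ earns at most $(p_j-\delta)(x_j+\delta/s_j)\le p_jx_j$. ∎

## Appendix B: Proof of Theorem 1 and Corollary 1

**Singular plans.** Take $w\ne0$ with $Mw=0$. Let $x^0_i=|w_i|$ and $v=Mx^0\neq0$. In the large market, (2) equals a constant minus

$$\tfrac12(x-x^0)^TM(x-x^0)+p^Tx .$$

For every $k$, one of the nonnegative vectors $x^0\pm w$ has $k$th entry zero. So if only SA $k$ charges a positive price, the displayed expression has minimum zero, and every minimizer has $x_k=0$. Thus $p=0$ is an equilibrium, and its welfare is zero.

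**Sufficiency.** This direction is standard (cf. [12], [13]). Let $K$ be Stieltjes. We claim that the Wardrop vector $y(p)$ is the greatest element of $\{y'\le p:K(v-y')\ge0\}$.

Take $y'$ in this set and let $w=(y'-y)_+$. If $w_j>0$, then $y_j<p_j$, so $x_j=0$ and $(K(y'-y))_j\le0$. Hence $0\ge w^TK(y'-y)\ge w^TKw$, which gives $w=0$.

The constraints are jointly linear in $(p,y')$, so each $y_j(p)$ is concave. Where $x_i>0$,

$$x_i=K_{ii}(v_i-p_i)+\sum_{j\ne i}|K_{ij}|(y_j-v_j).$$

This is concave in $p_i$, and Lemma 2 applies.

**Necessity.** Suppose that $K$ is not Stieltjes. We construct a large market with no equilibrium.

*Step 1: a minimal set.* Choose an inclusion-minimal set $T$ for which $(M_{TT})^{-1}$ is not Stieltjes. Since $M$ is entrywise nonnegative, $|T|\ge3$. Give all other SAs value zero. They are then never active, so we discard them and compute $\Sigma$ from $M_{TT}$.

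Put $N=\Sigma^{-1/2}M_{TT}\Sigma^{-1/2}$ and $z=\Sigma^{1/2}x$, and multiply $v,p,y$ by $\Sigma^{-1/2}$. This preserves revenues. The matrix $R=N^{-1}$ has unit diagonal, and its other entries have absolute value below $1$. The inverse of $N$ with index $k$ deleted has entries $R_{ll'}-R_{lk}R_{kl'}$. So minimality gives

$$R_{ll'}\le R_{lk}R_{kl'}\quad\text{for distinct } l,l',k. \tag{5}$$

Call $l\ne l'$ *partners* if $R_{ll'}>0$. For any third index $k$, (5) shows that $R_{lk}$ and $R_{kl'}$ are nonzero and have the same sign. If both were positive, then

$$R_{ll'}\le R_{lk}R_{kl'}<R_{lk}\le R_{ll'}R_{l'k}<R_{ll'},$$

which is impossible. Hence both are negative, and $|R_{lk}|>R_{ll'}$. In particular, each SA has at most one partner.

*Step 2: the market.* Fix partners $i,j$. Let

$$z_j^*=0,\qquad z_i^*=\tfrac12(1-R_{ij}^2),\qquad z_k^*=1\ \ (k\ne i,j),$$

and let $v=(N+I)z^*$. Suppose that an equilibrium exists, with active set $A$ and inactive set $J$. Define

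$$\mu=y-z=(N+I)(z^*-z).$$

By Lemma 1, $\mu_A\ge0$ and $\mu_J=y_J\le0$. We rule out every size of $J$.

*Step 3: $J$ is empty.* Each demand is locally linear with slope $-1$, so the first-order conditions give $\mu=0$. Then $z=z^*$, which contradicts $z_j>0$.

*Step 4: $|J|\ge2$.* Let $B=N+I$. Eliminating the coordinates in $A$ gives

$$\mu_J=B_{JA}B_{AA}^{-1}\mu_A+Sz_J^*,$$

where the Schur complement $S$ is positive definite. The first term is absent if $A$ is empty.

For $l\in J$, the set $A\cup\{l\}$ is a proper subset of $T$. By minimality and (4), the corresponding submatrix of $B$ has a Stieltjes inverse $C$. Block inversion gives $B_{lA}B_{AA}^{-1}=-C_{lA}/C_{ll}\ge0$. Since $z_J^*$ is nonnegative and nonzero, it follows that $(z_J^*)^T\mu_J>0$. This contradicts $\mu_J\le0$.

*Step 5: $J=\{l\}$.* We show that $y_l>0$, contradicting Lemma 1. Let $e=y-z^*$, $r=R_{Al}$ and $P=R_{AA}-rr^T=(N_{AA})^{-1}$. The matrix $P$ is Stieltjes, and its entries have absolute value at most $1$. The identity $z=z^*-Re$, together with $z_l=0$, gives

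$$y_l=2z_l^*-r^Te_A, \tag{6}$$

$$(I+P)e_A=\mu_A-z_l^*r. \tag{7}$$

If $l$ has no partner, then $r\le0$ and $z_l^*=1$. So $e_A\ge0$ and $y_l\ge2$.

Otherwise let $l'$ be its partner, $\theta=R_{ll'}$ and $O=A\setminus\{l'\}$. The set $O$ is nonempty, and $r_k<-\theta$ for $k\in O$.

Suppose first that $y_l=p_l$. A small price cut by $l'$ brings $l$ into the market, since $\theta>0$. The demand of $l'$ then has slope $-1$, so $p_{l'}\le z_{l'}$. A small rise keeps $l$ out, by (6). The slope is then $-P_{l'l'}$, so $z_{l'}\le(1-\theta^2)p_{l'}$. These two inequalities contradict $z_{l'}>0$.

Hence $y_l<p_l$, and $l$ stays out after all small deviations. The first-order conditions are $z_k=P_{kk}y_k$, that is,

$$\mu_k=r_k^2(z_k^*+e_k),\qquad k\in A. \tag{8}$$

By (7), the vector $(I+P)(e_A+\theta z_l^*\mathbf 1_{l'})$ has entry $\mu_{l'}+\theta z_l^*P_{l'l'}$ at $l'$ and entry $\mu_k+z_l^*(|r_k|-\theta|P_{kl'}|)$ at $k\in O$. All these entries are nonnegative, so

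$$e_A+\theta z_l^*\mathbf 1_{l'}\ge0. \tag{9}$$

In particular $e_O\ge0$. Row $l'$ of (7), combined with (8), reads

$$2(1-\theta^2)e_{l'}=\theta(\theta z_{l'}^*-z_l^*)+\sum_{k\in O}|P_{l'k}|e_k .$$

Here $|P_{l'k}|=|R_{l'k}|-\theta|r_k|$, and (5) gives $\theta|R_{l'k}|\le|r_k|$. Thus $\theta|P_{l'k}|\le(1-\theta^2)|r_k|$. Substituting into (6),

$$y_l\ \ge\ 2z_l^*+\frac12\sum_{k\in O}|r_k|e_k+\frac{\theta^2(z_l^*-\theta z_{l'}^*)}{2(1-\theta^2)}. \tag{10}$$

If $l\ne j$, then $z_l^*>0$ and $z_l^*\ge z_{l'}^*$, so $y_l>0$.

If $l=j$, then $l'=i$ and (9) gives $e_A\ge0$. For $k\in O$, (7) and (8) now give $2e_k\ge\mu_k\ge r_k^2$. By (10),

$$y_j\ge\tfrac14\sum_{k\in O}|r_k|^3-\tfrac14\theta^3>0 .$$

So no equilibrium exists. ∎

**Proof of Corollary 1.** A tiered plan has $M=D\Gamma D+D'$, where $\Gamma_{ij}=\min(1/q_i,1/q_j)$ and $D,D'$ are diagonal:

$$D_{ii}=\frac{\alpha_i}{\sqrt{1-L}},\qquad D'_{ii}=\frac{(1-\alpha_i)^2}{q_i\ell_i}.$$

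Here $0/0$ is read as $0$. Suppose that the $q_i$ are distinct and $D,D'$ are positive definite. After ordering the $q_i$, the matrix $\Gamma^{-1}$ is tridiagonal with off-diagonal entries $-|1/q_{i+1}-1/q_i|^{-1}$. Positive diagonal scaling preserves Stieltjes matrices. Scaling $D'$ to $I$ and applying (4) shows that $M^{-1}$ is Stieltjes. The general case follows by perturbing $q,D,D'$, since inversion is continuous at a nonsingular matrix. ∎

## Appendix C: Proof of Theorem 2

Take an equilibrium of a large market. For active $j$, let $\sigma_j=p_j/x_j$. By Lemma 1, $\sigma_j\in[s_j,M_{jj}]$, and $SW=\sum_j\sigma_jx_j^2$. If SA $i$ is active, then

$$v_i=(M_{ii}+\sigma_i)x_i+\sum_{j\ne i}M_{ij}x_j .$$

If it is inactive, then $v_i\le\sum_{j\ne i}M_{ij}x_j$. The function $(M_{ii}+\sigma)^2/\sigma$ decreases on $(0,M_{ii}]$. So in both cases Cauchy–Schwarz gives $v_i^2\le F_i\,SW$. Hence $\rho\ge4/\max_iF_i$.

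Conversely, fix $i$ and let $x_j=(M+\Sigma)_{ij}/s_j\ge0$. By Theorem 1, $K$ is Stieltjes, so the hypothesis of Lemma 3 holds. The resulting equilibrium has $SW=v_i=F_i$. Therefore $SW/OPT\le4/F_i$. ∎

## Appendix D: Proof of Theorem 3 and Corollary 2

**Part (b).** By Theorem 1 we may assume that $M$ is nonsingular. Let $N=\Sigma^{-1/2}M\Sigma^{-1/2}$ have eigenvalues $\nu_1\ge\dots\ge\nu_n$, and let $w=\Sigma^{-1/2}\mathbf 1$. By (1), $N-ww^T$ is positive semidefinite, so $\|w\|^2\le\nu_1$. Also $F_i/s_i=((N+I)^2)_{ii}$. Averaging with weights $1/s_i$ gives

$$\max_iF_i\ \ge\ \frac{\operatorname{tr}\big((N+I)^2\big)}{\|w\|^2}\ \ge\ \frac1{\nu_1}\sum_{k}(1+\nu_k)^2. \tag{11}$$

Since $N^{-1}$ has unit diagonal, $\sum_k1/\nu_k=n$. Hence $\xi=1/\nu_1$ lies in $(0,1]$. Apply Jensen's inequality to the strictly convex function $(1+1/t)^2$ at the points $1/\nu_2,\dots,1/\nu_n$. The right side of (11) is then at least $\Phi_n(\xi)\ge\Phi_n(\xi_n)$. Theorem 2 gives $\rho\le\rho_n$.

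Equality forces $\xi=\xi_n$, $\nu_2=\dots=\nu_n=(n-1)/(n-\xi)<\nu_1$, and $\|w\|^2=\nu_1$. Since $w^TNw\ge\|w\|^4$, the vector $w$ is then a top eigenvector. Thus

$$N^{-1}=\nu_2^{-1}I+(\nu_1^{-1}-\nu_2^{-1})\,ww^T/\|w\|^2 .$$

The unit diagonal forces all $w_i$ to be equal, so $s_i=n\xi$. Therefore $M$ has eigenvalue $n$ on $\mathbf 1$ and $nL_n$ on its orthogonal complement. This is the matrix of the balanced plan.

**Part (a).** For any $\xi\in(0,1]$, the balanced plan with $L=(n-1)\xi/(n-\xi)$ has

$$K_{ii}=\frac1n\Big(\frac1n+\frac{n-1}{nL}\Big)=\frac1{n\xi}.$$

Both (11) and the Jensen step are equalities for this plan, so $F_i=\Phi_n(\xi)$. Now take $\xi=\xi_n$, and write $d=nL_n$, $c=1-L_n$, $m=c+d$ and $s=n\xi_n$. Then

$$\frac4{\rho_n}=4m+\frac{(m-s)^2}{s}+\frac{(n-1)c^2}{s}. \tag{12}$$

We also need the bound

$$d/c\le\sqrt{n-1}. \tag{13}$$

Since $d/c=(n-1)\xi_n/(1-\xi_n)$, this amounts to $\Phi_n'(\xi_0)\ge0$ at $\xi_0=1/(1+\sqrt{n-1})$. With $g=1+(n-1)/(n-\xi)\in[2-1/n,2]$,

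$$\Phi_n'(\xi)=1-\xi^{-2}+(n-1)(g^2+2\xi gg'). \tag{14}$$

For $n=2$ we get $\Phi_2'(1/2)=14/27$. For $n\ge3$ we have $g^2\ge25/9>1+2/\sqrt{n-1}$ and $\xi_0^{-2}=n+2\sqrt{n-1}$, so again $\Phi_n'(\xi_0)>0$.

*Existence.* We use the concavity argument familiar from [3], [6]. In any market put $t=u+cQ$. The Wardrop conditions are

$$x_j=(v_j-p_j-t)_+/d,\qquad \sum_jx_j=G(t), \tag{15}$$

where $G$ is the minimum of $\Lambda$ and the inverse of $Q\mapsto h(Q)+cQ$. The function $G$ is concave and nondecreasing, and (15) determines $t$ uniquely. While SA $i$ is active,

$$v_i-p_i=t+d\,G(t)-\sum_{j\ne i}(v_j-p_j-t)_+ .$$

The right side is concave and strictly increasing in $t$. So $t$ is convex in $p_i$ and $x_i$ is concave in $p_i$. Lemma 2 gives an equilibrium.

*Welfare.* Take any equilibrium, and label the SAs so that $v_1=v_{\max}$. SA 1 is active. Otherwise $v_1\le t$, since a price in $(0,v_1-t)$ would attract users. But then $x=0$ and $t=0$, which contradicts $v_1>0$.

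Let $k$ be the number of active SAs, $\Pi=p^Tx$ the total revenue, and $US=uQ-H(Q)\ge0$ the user surplus. Put $a=v_1-u$. For $0\le X\le\Lambda$ we have

$$H(X)\ge H(Q)+u(X-Q). \tag{16}$$

It follows that $OPT\le US+a^2/4$, while $SW=US+\Pi$.

Let $\sigma=p_1/x_1$. By Lemma 1, $\sigma\ge s$ and $\Pi\ge\sigma x_1^2+s\sum_{j\ne1}x_j^2$. Since $a=(m+\sigma)x_1+c\sum_{j\ne1}x_j$, Cauchy–Schwarz gives

$$a^2\le\Pi\Big[4m+\frac{(m-\sigma)^2}{\sigma}+\frac{(k-1)c^2}{s}\Big]. \tag{17}$$

Whenever the bracket is at most $4/\rho_n$, we obtain $SW\ge\rho_nOPT$.

*Case 1: $\sigma\le m$.* Comparing the bracket with (12) term by term gives the bound.

*Case 2: $\sigma>m$ and $k\ge2$.* Let SA 1 cut its price by a small $\delta$. By (15), $t$ rises by some $\tau\in[0,\delta]$, the active set is unchanged, and $Q$ does not fall. Hence $k\tau\le\delta$, and SA 1 gains at least $\delta(k-1)/(kd)$ users. Equilibrium therefore requires $\sigma\le dk/(k-1)$. By (13),

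$$d/c\le\sqrt{k-1}+\sqrt{n-k}\le(k-1)\big(1+\sqrt{n-k}\big).$$

So $0<\sigma-m\le d/(k-1)-c\le c\sqrt{n-k}$. The bracket is thus at most $4m+(n-1)c^2/s\le4/\rho_n$.

*Case 3: $\sigma>m$ and $k=1$.* Put $\gamma=\sigma-m$. Then $\Pi=(m+\gamma)Q^2$ and $a=(2m+\gamma)Q$.

If $Q<\Lambda$, SA 1 can serve any $X$ slightly above $Q$ at the price $v_1-mX-h(X)$, and its rivals stay out. Since this is unprofitable, the right derivative of $h$ at $Q$ is at least $\gamma$. By convexity, we may add $\frac\gamma2(X-Q)_+^2$ to the right side of (16). If $Q=\Lambda$, this extra term vanishes. In both cases,

$$OPT-US\le\max_X\,(2mQX-X^2)+\gamma\max_{X\le\Lambda}\Big(QX-\tfrac12(X-Q)_+^2\Big)\le(m^2+\kappa\gamma)Q^2,$$

where $\kappa=1$ if $Q=\Lambda$ and $\kappa=3/2$ otherwise. Hence $SW/OPT\ge\min\{1/m,1/\kappa\}$, and $1/m\ge\rho_n$ by (12). The constant $2/3$ is the familiar bound for concave demand [4].

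With homogeneous users the derivative condition fails, so $Q=\Lambda$ and $\kappa=1$. For $n\ge3$ we have $\Phi_n(\xi)\ge1/\xi+2+4\xi\ge6$, so $\rho_n\le2/3$. For $n=2$ we have $\Phi_2(1/2)<6$, so $\rho_2>2/3$. This proves all the claims in (a).

**Part (c).** Write $\Phi_n(\xi)=1/\xi+2+\xi(1+(n-1)g^2)$. The last factor lies in $[4n-7,4n-3]$, so

$$2+2\sqrt{4n-7}\le4/\rho_n\le2+2\sqrt{4n-3}.$$

Since $0\le(n-1)g'\le1$, equation (14) gives $\xi_n^{-2}=4n+O(1)$. Hence $L_n\sim\xi_n\sim1/(2\sqrt n)$. ∎

**Proof of Corollary 2.** By Theorem 1 and Corollary 1, a tiered plan either has $\rho=0$ or is stable. So $\rho\le\rho_n$, and equality forces the balanced overlap matrix.

That matrix gives equality in (1) at $x=\mathbf 1$. Therefore $\sum_ia_{ib}(\omega)/q_i=nW_b$ on every channel and in every state of positive probability. By nesting, some such state clears all SAs. If $q_i<1$, another state omits SA $i$, which lowers this sum on any channel that SA $i$ uses. So all $q_i=1$.

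The licensed channels now give $1-\alpha_i=n\ell_i$. The off-diagonal entries give $\alpha_i\alpha_j/(1-L)=1-L_n>0$. For $n\ge3$ all $\alpha_i$ must be equal, so the plan is balanced with $L=L_n$.

For $n=2$ with $\ell_2=0$, these equations give $\alpha_1=1-2L$ and $L=\xi_2/2$. Substitution shows that this plan has the same $q$ and $M$ as the balanced plan. It therefore induces the same game in every market. ∎

## Appendix E: Proof of Theorem 4

By Theorem 1 we may assume that $M$ is nonsingular. If some $M_{ii}\ge\sqrt n/2$, take $v=\mathbf 1_i$. SA $i$ is then a monopolist, and $SW/OPT=1/M_{ii}\le2/\sqrt n$.

Otherwise $s_j\le M_{jj}<\sqrt n/2$ for all $j$. Take $x_j=s_j^{-1/2}$ in Lemma 3. Its hypothesis holds because $p_jK_{kj}\le\sqrt{s_jK_{jj}K_{kk}}=x_k$. The resulting equilibrium has $SW=n$. By (1),

$$v_{\max}\ge\frac{v^Tx}{\sum_jx_j}\ge\sum_jx_j\ge n\Big(\frac2{\sqrt n}\Big)^{1/2}.$$

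Hence $OPT\ge n^{3/2}/2$, and $SW/OPT\le2/\sqrt n$. ∎

## Appendix F: Proof of Theorem 5

Redefine $s_i=M_{ii}$ and $\Sigma=\mathrm{diag}(s_i)$. Profit is strictly concave in an SA's own quantity. The equilibrium conditions are therefore $y_i=s_ix_i$ for active SAs and $y_i\le0$ for the others. These are the optimality conditions for maximizing the strictly concave function $v^Tx-\frac12x^T(M+\Sigma)x$ over $x\ge0$. So there is a unique equilibrium.

Every $x\ge0$ is the equilibrium for $v=(M+\Sigma)x$. The argument of Appendix C thus gives (3) for every plan, with the new $s_i$. Inequality (11) also holds unchanged.

Now $N$ itself has unit diagonal, so $\sum_k\nu_k=n$. By convexity,

$$\max_iF_i\ge\frac1{\nu_1}\Big((1+\nu_1)^2+\frac{(2n-1-\nu_1)^2}{n-1}\Big)=\frac n{n-1}\Big(\nu_1-2+\frac{t^2}{\nu_1}\Big).$$

The last expression is at least $2n(t-1)/(n-1)=8n/(1+t)$.

For the stated balanced plan, all $F_i$ coincide, $\nu_2=\dots=\nu_n$, and $\nu_1=\|w\|^2=n/(1+(n-1)L)=t$. Equality therefore holds throughout. ∎
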